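\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\title{Geodesic spaces with nonexpansive reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all proper Busemann convex spaces in which every closed convex set admits a nonexpansive reflection. They are the spaces obtained from Euclidean spaces, real hyperbolic spaces and intervals by gluing through single points in the pattern of a tree. Geodesics may bifurcate, their extensions may be selected in any way, and it suffices to test reflections with respect to geodesic segments. The averaged alternating reflection method converges in all these spaces. We also show that the test by segments breaks down completely without properness.
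\end{abstract}

\section{Introduction}

Let $A$ and $B$ be closed convex subsets of a Hilbert space with $A\cap B\neq\emptyset$. A standard way of finding a common point is the averaged alternating reflection (AAR), or Douglas--Rachford, method \cite{LM,BCL}. It iterates the mapping $T=(I+R_AR_B)/2$, where $R_C=2P_C-I$ and $P_C$ is the metric projection onto $C$. Its convergence theory rests on the fact that $R_C$ is nonexpansive.

Projections are nonexpansive in every complete CAT$(0)$ space, and methods built from projections carry over to that setting \cite{BSS}. Reflections behave differently. Motivated by a question of Searston on their nonexpansivity in geodesic spaces, Fern\'andez-Le\'on and Nicolae \cite{FN} proved that reflections are nonexpansive in spaces of constant curvature. They showed that reflections can also be chosen nonexpansive when two such spaces are glued through a point, but not when a Euclidean and a hyperbolic plane are glued through a line. Other counterexamples occur in the complex Hilbert ball \cite{GR} and in spaces of positive definite matrices \cite{BPS}. This leaves the question of which spaces have nonexpansive reflections.

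We answer it for proper Busemann convex spaces, a class containing all proper CAT$(0)$ spaces and all finite dimensional strictly convex normed spaces. The answer is that the two constructions of \cite{FN}, constant curvature and gluing through a point, generate every example, provided intervals are allowed as connecting pieces (Theorem \ref{main}). In particular, the only examples without cut points are the Euclidean and the real hyperbolic spaces.

The closest earlier rigidity results concern spaces whose geodesics extend uniquely. Kakutani \cite{Kak} and Phelps \cite{Phe} characterized inner product spaces of dimension at least three by the nonexpansivity of projections. Busemann \cite{Bus} characterized constant curvature among his $G$-spaces by the convexity of bisectors. For smooth spaces it is known that isometric reflections in all geodesics force constant curvature \cite{Beem,CV}. We treat spaces without bifurcating geodesics, in any dimension, by a reduction to Busemann's theorem (Theorem \ref{nonbif}).

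The main difficulty is bifurcation. A point then has many reflections, and a nonexpansive selection need not be injective, surjective or involutive, so there are no symmetries to start from. We first show that a Busemann convex space with nonexpansive reflections is CAT$(0)$. Kell \cite{Kell} reached this conclusion, for uniformly convex spaces $X$, from the nonexpansivity of projections in $X\times\R$. We then use one segment and two test points to exclude bifurcation in iterated tangent cones. Finally we recover local isometries by iterating reflections, which removes the bifurcations that tangent cones cannot detect.

In the Appendix we show that every complete CAT$(0)$ space embeds in one where all separable closed convex sets have isometric reflections. So properness cannot be dropped from our theorem. We do not consider positive curvature, where reflections are only defined near the set.

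\section{Preliminaries}

Our general reference is \cite{BH}. Let $(X,d)$ be a uniquely geodesic space. We write $[x,y]$ for the geodesic segment joining $x$ and $y$, allowing $x=y$, and $(1-t)x+ty$ for its point at distance $td(x,y)$ from $x$. Closed balls are denoted by $B(p,r)$, and $X$ is {\it proper} if they are compact. A {\it line} is a subset isometric to $\R$. The {\it geodesic extension property} means that every segment lies in a line. Two geodesics {\it bifurcate} if they share a nondegenerate initial segment and neither extends the other.

The space is {\it Busemann convex} if $t\mapsto d(\gamma(t),\eta(t))$ is convex for all constant speed geodesics $\gamma,\eta$. It is CAT$(0)$ if and only if
\begin{equation}\label{cn}
d(z,(1-t)x+ty)^2\le(1-t)d(z,x)^2+td(z,y)^2-t(1-t)d(x,y)^2
\end{equation}
for all $x,y,z\in X$ and $t\in[0,1]$. CAT$(0)$ spaces are Busemann convex and their local geodesics are geodesics. By Reshetnyak's theorem, gluing two of them along a complete convex subset gives a CAT$(0)$ space.

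Let $C$ be a nonempty closed convex subset of a complete CAT$(0)$ space, $x\notin C$ and $q\in C$. Then $q=P_Cx$ if and only if $\angle_q(x,c)\ge\pi/2$ for all $c\in C\setminus\{q\}$. Consequently,
\begin{equation}\label{ray}
x\notin C \text{ and } x\in[P_Cx,z]\quad\Longrightarrow\quad P_Cz=P_Cx.
\end{equation}

Now let $C$ be a nonempty closed convex subset of a uniquely geodesic space $X$. A {\it reflection} with respect to $C$ is any mapping $R\colon X\to X$ such that, for every $x$, the midpoint of $x$ and $Rx$ is a nearest point to $x$ in $C$. Such a mapping fixes $C$ pointwise. We consider two properties of $X$.
\begin{itemize}
\item[(R)] Every nonempty closed convex set admits a nonexpansive reflection.
\item[(RS)] Every geodesic segment, singletons included, admits a nonexpansive reflection.
\end{itemize}
If $X$ has more than one point, (RS) implies the geodesic extension property, because a segment can be doubled in length at either end by reflecting with respect to that endpoint.

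For $k\le0$, the {\it model space} $M^n_k$ is the Euclidean or the rescaled real hyperbolic space of dimension $n$ and curvature $k$. We need two results about these spaces.

\begin{pro}[\cite{FN}, Proposition 3.1]\label{model}
For $k\le0$, the space $M_k^n$ has property {\rm(R)}.
\end{pro}

\begin{theorem}[Busemann \cite{Bus}, (47.4)]\label{bus}
Let $X$ be a proper uniquely geodesic space with the geodesic extension property and without bifurcating geodesics. Suppose that the bisector $\{z:d(z,x)=d(z,y)\}$ is convex for all $x\ne y$. Then $X$ is isometric to $M^n_k$ for some $n$ and some $k\le0$.
\end{theorem}

Busemann's statement covers all $G$-spaces and also allows spheres, which our hypotheses exclude.

We next recall some facts on cones. Let $\Sigma$ be a compact CAT$(1)$ space whose metric $\angle$ is truncated at $\pi$. It has no closed geodesic shorter than $2\pi$. Its connected components are at distance $\pi$ from each other, so there are finitely many. The Euclidean cone $Z$ over $\Sigma$ is CAT$(0)$. We denote its apex by $0$, identify $\Sigma$ with the set of unit vectors, and put $|x|=d(0,x)$ and $\langle x,y\rangle=|x||y|\cos\angle(x,y)$. Thus $d(x,y)^2=|x|^2+|y|^2-2\langle x,y\rangle$. Two vectors at angle $\pi$ are called {\it opposite}. Two vectors at a smaller angle span a convex flat sector. For $u\in\Sigma$, the function $-\langle\cdot,u\rangle$ is a Busemann function, hence convex. If $Z$ has the geodesic extension property, every nonconstant geodesic of $\Sigma$ extends to one of length $\pi$ \cite[Section 4.2]{LN}.

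Let $X$ be a proper CAT$(0)$ space with the geodesic extension property and $p\in X$. The space of directions $\Sigma_p$ is compact and CAT$(1)$, and the tangent cone $T_pX$ is the Euclidean cone over it. The mapping $\log_p\colon X\to T_pX$ sends $x$ to the vector of length $d(p,x)$ in the direction of $[p,x]$. It is nonexpansive and surjective, and
\begin{equation}\label{blow}
\sup_{x,y\in B(p,r)}\big(d(x,y)-d(\log_px,\log_py)\big)=o(r)\quad\text{as }r\to0.
\end{equation}
See \cite[Section 5]{LN}. Formula (\ref{blow}) is Dini's theorem applied on $B(p,1)^2$ to the functions $t^{-1}d((1-t)p+tx,(1-t)p+ty)$.

It follows that $T_pX$ is the ultralimit of the pointed spaces $(X,d/t_j,p)$ for any $t_j\downarrow0$. Segments, midpoints, nearest points and nonexpansive mappings all pass to this limit. Hence {\it if $X$ has property {\rm(RS)}, so does $T_pX$.}

\section{Main results}

\subsection{Reflecting in trees of model spaces}

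By a {\it piece} we mean a model space $M^n_k$ with $k\le0$ and $n\ge2$, or a nondegenerate closed interval of $\R$, bounded or not. Start with one piece and attach finitely or countably many others in succession, gluing each through a single point to the space already built. We call the result a {\it tree of model spaces} if
\begin{itemize}
\item[(a)] every bounded set meets only finitely many pieces;
\item[(b)] every endpoint of an interval piece lies in at least two pieces.
\end{itemize}
The dimension and the curvature may vary from piece to piece. Such a space is proper and CAT$(0)$, and it has the geodesic extension property. It is tree-graded in the sense of \cite{DS}. Our main result is the following.

\begin{theorem}\label{main}
Let $X$ be a proper Busemann convex space with more than one point. The following are equivalent:
\begin{itemize}
\item[(1)] every nonempty closed convex subset of $X$ admits a nonexpansive reflection;
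\item[(2)] every geodesic segment in $X$ admits a nonexpansive reflection;
\item[(3)] $X$ is a tree of model spaces.
\end{itemize}
\end{theorem}

An interval has a cut point, and so does a tree with more than one piece. This gives the next statement.

\begin{cor}
Let $X$ be a proper Busemann convex space with more than one point and without cut points. Then $X$ has property {\rm(RS)} if and only if it is isometric to $M^n_k$ for some $n\ge2$ and $k\le0$.
\end{cor}

Thus, however geodesics are extended, some segment has no nonexpansive reflection in each of the following spaces: Hadamard manifolds of nonconstant curvature, non-Euclidean products of two nontrivial proper CAT$(0)$ spaces, locally finite thick Euclidean buildings of dimension at least two, and phylogenetic tree spaces of dimension at least two. The same holds for two Euclidean planes glued through a line.

The implication (1)$\Rightarrow$(2) is trivial. We prove (3)$\Rightarrow$(1) now, by extending the construction given for two pieces in \cite[Proposition 3.2]{FN}. The next three subsections prove (2)$\Rightarrow$(3).

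\begin{pro}\label{tree}
Every tree of model spaces $X$ has property {\rm(R)}.
\end{pro}

\begin{proof}
For a piece $N$, the gluing construction shows that $[x,y]$ passes through $P_Nx$ and $P_Ny$ whenever these points differ. Also $P_Nx\in[x,z]$ for all $z\in N$.

Let $C$ be nonempty, closed and convex. If $N$ meets $C$, then $P_N(C)=C\cap N$ by convexity, and we put $X_N=\{x:P_Nx\notin C\}$. For $x\in X_N$, each geodesic from $x$ to a point $c\in C$ passes through $P_Nx$ and $P_Nc$. So $P_Cx=P_{C\cap N}P_Nx$, and $[P_Cx,x]$ starts with a nondegenerate segment in $N$. Conversely, if $x\notin C$, then $[P_Cx,x]$ starts with a nondegenerate segment in exactly one piece $N$. Its last point in $N$ is $P_Nx$, so $x\in X_N$. Hence the sets $X_N$ partition $X\setminus C$.

Let $\widehat N=N$ if $N$ is not an interval. Otherwise let $\widehat N$ be a fixed line of $X$ containing $N$. For $x\in X_N$, consider the ray in $\widehat N$ from $P_Cx$ through $P_Nx$, and let $\hat x$ be its point at distance $\dist(x,C)$ from $P_Cx$. Then $d(\hat x,P_Nx)=d(x,P_Nx)$, and $P_{C\cap N}\hat x=P_Cx$ by (\ref{ray}). Define $Rx$ as the reflection of $\hat x$ with respect to $C\cap N$ inside $\widehat N$, and put $R=I$ on $C$. Since local geodesics are geodesics, $R$ is a reflection with respect to $C$.

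Let $x,y\in X_N$. If $P_Nx=P_Ny$, then $d(\hat x,\hat y)=|d(x,P_Nx)-d(y,P_Nx)|\le d(x,y)$. Otherwise
\[
d(\hat x,\hat y)\le d(x,P_Nx)+d(P_Nx,P_Ny)+d(P_Ny,y)=d(x,y).
\]
In both cases Proposition \ref{model} gives $d(Rx,Ry)\le d(x,y)$. In the same way, for $c\in C$,
\[
d(Rx,c)\le d(\hat x,P_Nc)+d(P_Nc,c)\le d(x,P_Nx)+d(P_Nx,P_Nc)+d(P_Nc,c)=d(x,c).
\]
Finally, if $x\in X_N$ and $y\notin X_N$, the point $c=P_Ny$ belongs to $C\cap[x,y]$. Therefore $d(Rx,Ry)\le d(Rx,c)+d(c,Ry)\le d(x,y)$.
\end{proof}

\subsection{Reflecting in spaces without bifurcating geodesics}

Here we need neither compactness nor a curvature assumption.

\begin{theorem}\label{nonbif}
Let $X$ be a complete uniquely geodesic space without bifurcating geodesics. Then each of {\rm(R)} and {\rm(RS)} holds if and only if $X$ is isometric to a real Hilbert space or to a rescaled real hyperbolic space, of finite or infinite dimension.
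\end{theorem}

\begin{proof}
In these spaces the points $x,y,P_Cx,P_Cy$ lie in a finite dimensional model subspace, so (R) follows from Proposition \ref{model}.

Conversely, assume (RS) and that $X$ has more than one point. Any two distinct points lie on a unique line. Call a closed set a {\it subspace} if it contains the line through any two of its points. The fixed point set of an isometry is a subspace.

{\it Step 1: nearest points.} Let $R$ be a nonexpansive reflection with respect to a segment $C$, and let $c\in C$ be nearest to $x$. Then $d(Rx,c)\le d(x,c)=d(x,Rx)/2$, so $c$ is the midpoint of $x$ and $Rx$. Hence $f=d(x,\cdot)$ has a unique minimizer on every segment. It follows that
\begin{equation}\label{quasi}
f(m)<\max\{f(a),f(b)\}\quad\text{for }m\in[a,b]\setminus\{a,b\}.
\end{equation}
Indeed, suppose not. By uniqueness, the minima of $f$ on $[a,m]$ and on $[m,b]$ are both less than $f(m)$. Let $h$ be the larger of the two. On the closure of the component of $\{f>h\}\cap[a,b]$ containing $m$, both endpoints minimize $f$, a contradiction.

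In particular, the projection $P_L$ onto a line $L$ is singlevalued. It is continuous because $L$ is proper.

{\it Step 2: bisectors.} The reflection $\sigma_p$ with respect to a point $p$ is a nonexpansive involution, hence an isometry. For a line $L$ put $R_Lx=\sigma_{P_Lx}x$. At any two given points, $R_L$ agrees with the reflection with respect to a long segment of $L$, so it is nonexpansive. As $\sigma_c$ preserves $L$ for $c\in L$, we have $P_LR_L=P_L$. Thus $R_L$ is also an isometric involution, and it commutes with $\sigma_c$.

For $c\in L$ let $H_{L,c}=\sigma_cR_L$. This isometric involution reverses $L$ about $c$ and preserves every subspace containing $L$. Its fixed point set is $P_L^{-1}(c)$, which is therefore a subspace. If $P_Lz=c$, the restriction of $d(z,\cdot)$ to $L$ is symmetric about $c$, and by (\ref{quasi}) it increases strictly with the distance from $c$. Hence the bisector of two distinct points of $L$ with midpoint $m$ is $P_L^{-1}(m)$. By Theorem \ref{bus}, every subspace that is proper as a metric space is a point or a model space.

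Let $L$ and $M$ be lines through $p$, and write $M\perp L$ if $M\subseteq P_L^{-1}(p)$. In that case $R_L$ reverses $M$ and fixes $L$. So $L$ lies in the bisector of two points of $M$ symmetric about $p$, that is, $L\perp M$.

{\it Step 3: properness.} Let $L_1,\dots,L_n$ be pairwise perpendicular lines through $p$ in a subspace $F$, and put $H_i=H_{L_i,p}$. Suppose that $p$ is the only point of $F$ fixed by all the $H_i$. We show by induction that $F$ is a proper metric space. This is trivial for $n=0$.

Let $L=L_n$. By induction $F\cap P_L^{-1}(p)$ is proper. So is $F\cap P_L^{-1}(c)$ for every $c\in L$, being its image under some $H_{L,m}$.

Suppose $P_Ly=c$ and $a\in L\setminus\{c\}$. The segment $[y,a]$ meets the subspace $P_L^{-1}(c)$ only at $y$, so its other points project to the side of $c$ containing $a$. By continuity, $P_L$ maps every ball around $y$ onto a neighborhood of $c$ in $L$. Thus
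\begin{equation}\label{cont}
d(y,H_{L,m}y)\le2\dist(y,P_L^{-1}(m))\to0\quad\text{as }m\to c\text{ in }L.
\end{equation}
Now let $(x_j)$ be a bounded sequence in $F$. Passing to a subsequence, $P_Lx_j\to c$. Let $m_j$ be the midpoint of $P_Lx_j$ and $c$. The points $y_j=H_{L,m_j}x_j$ form a bounded sequence in $F\cap P_L^{-1}(c)$, so we may assume $y_j\to y$. By (\ref{cont}), $d(x_j,y)=d(y_j,H_{L,m_j}y)\to0$. Hence $F$ is proper.

{\it Step 4: conclusion.} Let $F$ be a subspace which is a point or a model space of dimension $n$, and let $x\notin F$. Choose $p\in F$ nearest to $x$ and pairwise perpendicular lines $L_1,\dots,L_n$ through $p$ spanning $F$. The line $L_{n+1}$ through $p$ and $x$ is perpendicular to all of them. The subspace $\Fix(\sigma_pH_1\cdots H_{n+1})$ contains every $L_i$, and hence contains $F\cup\{x\}$. Any of its points fixed by all the $H_i$ is fixed by $\sigma_p$ and so equals $p$. By Steps 3 and 2, it is a model space.

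Thus the model subspaces through a fixed point $o$ form a directed family covering $X$. Those of dimension at least two have a common curvature $k\le0$. Their tangent spaces at $o$ unite to form an inner product space $V$, and their exponential maps give a bijection $V\to X$ under which $d$ is expressed by the law of cosines for curvature $k$. Since $X$ is complete, so is $V$, and the result follows.
\end{proof}

\subsection{Reflecting in Busemann convex spaces}

In this subsection $X$ is a proper Busemann convex space with property (RS) and more than one point. Normed tangent cones of Busemann convex spaces were obtained by Andreev \cite{And} in the absence of bifurcation; see \cite{FG,GNPC} for the general structure theory. We prove directly what we need, using distance coordinates as in \cite[Proposition 5.3]{LN}. The linearization by averaging goes back to Lindenstrauss \cite{Lin}.

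\begin{lem}\label{generic}
For all $p$ in a dense subset of $X$, there are a Euclidean space $V$ and a nonexpansive mapping $\lambda_p\colon X\to V$ such that $\lambda_p(p)=0$ and $\lambda_p$ is isometric on every geodesic containing $p$.
\end{lem}

\begin{proof}
{\it Step 1: the choice of $p$.} Let $\mathcal G$ be the set of constant speed geodesics $\R\to X$, constant ones included, with the topology of locally uniform convergence. Let $Q\subseteq X$ be countable and dense. For $f=d(q,\cdot)$ with $q\in Q$ and for $\gamma\in\mathcal G$, denote by $Df(\gamma)$ the right derivative of $f\circ\gamma$ at $0$. For $z\in Q$, the function
\[
\varphi_{f,z}(x)=\inf_{0<t\le1}\frac{f((1-t)x+tz)-f(x)}{t}
\]
is finite and upper semicontinuous. By Baire's theorem, there is a dense set of points $p$ at which all the functions $\varphi_{f,z}$ are continuous. Fix such a point. Busemann convexity gives $|Df(\gamma)-\varphi_{f,z}(\gamma(0))|\le d(\gamma(1),z)$. Taking $z$ close to $\gamma(1)$, we see that $Df$ is continuous at every $\gamma\in\mathcal G$ with $\gamma(0)=p$.

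{\it Step 2: a normed limit.} Choose $q_1,\dots,q_m\in Q$ so that every point of $B(p,2)$ is within $1/4$ of one of them. Put $f_i=d(q_i,\cdot)$ and $F=(f_1,\dots,f_m)$. Given distinct $x,y\in B(p,1)$, extend $[y,x]$ beyond $x$ by length $1$ to a point $w$, and choose $i$ with $f_i(w)\le1/4$. Then $f_i(x)-f_i(w)\ge1/2$, so $f_i(y)-f_i(x)\ge d(x,y)/2$ by convexity. Thus $F$ is bi-Lipschitz on $B(p,1)$.

Let $t_j\downarrow0$ and let $(X_\omega,d_\omega)$ be an ultralimit of $(X,d/t_j,p)$. The mappings $(F-F(p))/t_j$ induce a bi-Lipschitz embedding $F_\omega\colon X_\omega\to\R^m$.

Given points $x=(x_j)$ and $y=(y_j)$ of $X_\omega$, choose $\gamma_j\in\mathcal G$ with $\gamma_j(0)=x_j$ and $\gamma_j(t_j)=y_j$. Their speeds are bounded, so they converge along the ultrafilter to some $\gamma\in\mathcal G$ with $\gamma(0)=p$. The curve $c(s)=(\gamma_j(st_j))_j$ is a constant speed geodesic $\R\to X_\omega$ through $x$ and $y$. Since $DF$ is continuous at $\gamma$,
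\[
F_\omega(c(s))-F_\omega(x)=\lim_\omega\int_0^sDF\big(\gamma_j(\cdot+\tau t_j)\big)\,d\tau=s\,DF(\gamma).
\]
So $V=F_\omega(X_\omega)$ is a linear subspace of $\R^m$. Identify $X_\omega$ with $V$. The curves $c$ become the affinely parametrized lines. For $x,y,v\in V$, the function $s\mapsto d_\omega(x+sv,y+sv)$ is convex on $\R$ by Busemann convexity. It is bounded because $F_\omega$ is bi-Lipschitz, so it is constant. Therefore $d_\omega$ is given by a norm.

{\it Step 3: the norm is Euclidean.} Let $e\in V\setminus\{0\}$ and $a>0$. An ultralimit of nonexpansive reflections gives a nonexpansive $R\colon V\to V$ which fixes the affine segment from $-ae$ to $ae$ and for which $(x+Rx)/2$ always lies in that segment. Letting $a\to\infty$ along a subsequence, we get a nonexpansive mapping $x\mapsto2\psi(x)e-x$, where $\psi\colon V\to\R$ is Lipschitz and $\psi(te)=t$ for all $t$.

Let $\psi_1$ be a smooth mollification of $\psi$. Then $\psi_1-\psi$ is bounded and $x\mapsto2\psi_1(x)e-x$ is still nonexpansive. Let $\ell$ be a cluster point, as $a\to\infty$, of the linear functionals $a^{-1}\int_0^aD\psi_1(te)\,dt$. Then $\ell(e)=1$, and the linear mapping $J_ex=2\ell(x)e-x$ has norm at most $1$. Being an involution, $J_e$ is an isometry.

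Choose an inner product invariant under the compact group of linear isometries of $V$. For this inner product, $J_e$ is the orthogonal reflection with respect to $\R e$. Two vectors $u\ne-v$ of equal Euclidean length are exchanged by $J_{u+v}$. Hence the norm is a multiple of the Euclidean one.

Finally put $\lambda_p(x)=((1-t_j)p+t_jx)_j$. This mapping is nonexpansive by Busemann convexity, and it is isometric on geodesics containing $p$.
\end{proof}

As in \cite{Kell}, we now transfer inequality (\ref{cn}) from the limit spaces to $X$. An additional argument is needed because a given geodesic may miss the dense set of Lemma \ref{generic}.

\begin{pro}\label{cat}
The space $X$ is {\rm CAT}$(0)$.
\end{pro}

\begin{proof}
Let $\gamma\colon[0,l]\to X$ be a unit speed geodesic from $x$ to $y$, and let $z\in X$. Call $t\in(0,l)$ {\it exceptional} if some unit speed geodesic $\eta\colon[0,l+1]\to X$ agrees with $\gamma$ on $[0,t]$ and satisfies
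\[
\lim_{s\downarrow0}\frac{d(\eta(t+s),\gamma(t+s))}{s}>0.
\]
Suppose that this limit is at least $\varepsilon$ for two values $t<t'$, with geodesics $\eta$ and $\eta'$. The convex function $d(\eta(\cdot),\eta'(\cdot))$ has right derivative at least $\varepsilon$ at $t$, so $d(\eta(l+1),\eta'(l+1))\ge\varepsilon$. As $B(x,l+1)$ is compact, there are only finitely many such values for each $\varepsilon$. Hence the exceptional values form a countable set.

Let $t$ be nonexceptional. Choose points $p_j\to\gamma(t)$ as in Lemma \ref{generic}, and unit speed geodesics $\eta_j\colon[0,l+1]\to X$ from $x$ through $p_j$. Regard the images of $x,y,z$ under $\lambda_{p_j}$ as vectors $\bar x_j,\bar y_j,\bar z_j$ in $\R^3$. Passing to a subsequence, these converge to $\bar x,\bar y,\bar z$, and $\eta_j$ converges to a geodesic $\eta$ that agrees with $\gamma$ on $[0,t]$. We have $|\bar x|=t$, $|\bar y|=l-t$ and $|\bar z|=d(z,\gamma(t))$.

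The point of $\eta_j$ at distance $s$ beyond $p_j$ is mapped by $\lambda_{p_j}$ to $-s\bar x_j/|\bar x_j|$. In the limit,
\[
\Big|\bar y+s\frac{\bar x}{|\bar x|}\Big|\le d(y,\eta(t+s))\le|\bar y|-s+o(s)\quad\text{as }s\downarrow0.
\]
So $\bar x$ and $\bar y$ point in opposite directions. With $\tau=t/l$ we obtain $(1-\tau)\bar x+\tau\bar y=0$ and $|\bar x-\bar y|=l$. Therefore
\begin{align*}
d(z,\gamma(t))^2&=(1-\tau)|\bar z-\bar x|^2+\tau|\bar z-\bar y|^2-\tau(1-\tau)l^2\\
&\le(1-\tau)d(z,x)^2+\tau d(z,y)^2-\tau(1-\tau)l^2.
\end{align*}
By continuity, (\ref{cn}) holds for all parameters.
\end{proof}

\subsection{Reflecting in CAT$(0)$ spaces}

We begin with the obstruction to bifurcation along a line.

\begin{lem}\label{book}
Let $W$ be a proper {\rm CAT}$(0)$ Euclidean cone. If $\R\times W$ has property {\rm(RS)}, then it is a Euclidean space.
\end{lem}

\begin{proof}
We may assume that $W$ is not a point. It then has the geodesic extension property, so every unit vector $u\in W$ has an opposite one. Let $u'$ and $w$ be unit vectors opposite to $u$, and put $\alpha=\langle u',w\rangle\le1$. In the cone $\R\times W$ consider the points
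\[
a=(1,u),\qquad b=(-1,u'),\qquad x=(1,w),\qquad y=(\alpha,w).
\]
The segment $C=[a,b]$ passes through the apex. Since
\[
\langle x,a\rangle=\langle y,b\rangle=0,\qquad\langle x,b\rangle=\langle y,a\rangle=\alpha-1\le0,
\]
the projections of $x$ and $y$ onto $C$ both equal the apex. If $R$ is a nonexpansive reflection with respect to $C$, it follows that $Rx=(-1,w_1)$ and $Ry=(-\alpha,w_2)$ for some unit vectors $w_1,w_2$.

From $d(Rx,Ry)\le d(x,y)=1-\alpha$ we get $w_1=w_2$. From $d(Rx,a)\le d(x,a)$ we get $0\le\langle Rx,a\rangle=-1+\langle w_1,u\rangle$, so $w_1=u$. From $d(Ry,b)\le d(y,b)$ we then get $0\le\langle Ry,b\rangle=\alpha-1$. Thus $w=u'$, and every unit vector $u$ has a unique opposite $-u$.

If $0<\angle(u,v)<\pi$, the geodesic of directions from $u$ to $v$ extends to length $\pi$, and must end at $-u$. Hence $\angle(v,-u)=\pi-\angle(v,u)$, which also holds for $v=\pm u$. So $\langle\cdot,u\rangle=-\langle\cdot,-u\rangle$ is both concave and convex, that is, affine along geodesics. These functions separate the points of $W$. Therefore geodesics bifurcate neither in $W$ nor in $\R\times W$. By Theorem \ref{nonbif}, $\R\times W$ is a model space. Being a cone, it is Euclidean.
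\end{proof}

For the rest of this subsection, $X$ is a proper CAT$(0)$ space with property (RS) and more than one point. For a component $S$ of $\Sigma_p$, the {\it branch} $X_S$ consists of $p$ and all points whose direction at $p$ lies in $S$. Directions vary continuously along paths that avoid $p$, and for $x,y\ne p$ we have $p\in[x,y]$ exactly when $\angle_p(x,y)=\pi$. It follows that the branches are closed and convex, and that the sets $X_S\setminus\{p\}$ are the components of $X\setminus\{p\}$.

The next lemma produces isometries from nonexpansive reflections, and uses them to exclude geodesics that separate at angle zero.

\begin{lem}\label{local}
Let $p\in X$. For all sufficiently small $r>0$ the following holds. Suppose that a component $S$ of $\Sigma_p$ is a point or a round unit sphere $\mathbb S^{n-1}$ with $n\ge2$, and let $B=B(p,r)\cap X_S$. Then $\log_p$ is injective on $B$. Moreover, the distance between $x,y\in B$ depends only on $d(p,x)$, $d(p,y)$ and $\angle_p(x,y)$.
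\end{lem}

\begin{proof}
Write $\log=\log_p$ and $K=B(p,5r)$. By (\ref{blow}), for small $r$ we have
\begin{equation}\label{err}
d(x,y)\le d(\log x,\log y)+r/4\quad\text{for all }x,y\in K.
\end{equation}

{\it Step 1.} Let $Y\subseteq K$ be a closed convex set containing $p$. Suppose that every vector of length at most $5r$ in the cone over $S$ lies within $5r/\sqrt2$ of $\log Y$. We claim that $B\subseteq Y$.

Otherwise take $x\in B\setminus Y$ and $y=P_Yx$, so that $d(p,y)\le r$ and $d(x,y)\le r$. Extend $[y,x]$ to a point $z$ with $d(y,z)=4r$. By (\ref{ray}), $\dist(z,Y)=4r$ and $[x,z]$ avoids $p$. So $z\in K\cap X_S$, and (\ref{err}) yields $4r\le5r/\sqrt2+r/4$, which is false.

If $S$ is a point, take for $Y$ a segment of length $5r$ issuing from $p$ in $X_S$. Then $B$ is a segment and the lemma holds. From now on the cone over $S$ is $\R^n$ with $n\ge2$.

{\it Step 2.} Let $C\subseteq X_S$ be a segment of length $10r$ with midpoint $p$ and directions $\pm e$ at $p$. Every point of $B$ lies on such a segment. Let $R$ be a nonexpansive reflection with respect to $C$, and let $J_e$ be the orthogonal reflection of $\R^n$ with respect to $\R e$. We claim that
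\begin{equation}\label{iso}
R\text{ maps }B\text{ isometrically into itself, and }\log Rx=J_e\log x\text{ for }x\in B.
\end{equation}

We have $R(K)\subseteq K$. Put $Y=\bigcap_jR^j(K)$, so that $C\subseteq Y$. By compactness $R(Y)=Y$. A nonexpansive surjection of a compact metric space onto itself is an isometry \cite[Theorem 1.6.15]{BBI}, so $R$ is an isometry of $Y$. The set $Y$ is convex. Indeed, for each $j$, points $x,y\in Y$ are the images under $R^j$ of two points of $Y$ at the same distance, and $R^j$ maps the segment joining those onto $[x,y]$.

Let $x\in K\cap X_S$ with $x\ne p$ and $\log x\perp e$. Then $P_Cx=p$, so $R$ maps $[p,x]$ isometrically onto a segment $[p,Rx]$ with an opposite direction. As $R$ is nonexpansive and fixes $C$, this direction makes an angle of at most $\pi/2$ with $e$. It therefore lies in $S$, and $\log Rx=-\log x$. Any cluster point of $(R^{2j}x)$ thus lies in $Y$ and has the same logarithm as $x$.

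Consequently $\log Y$ contains all vectors of length at most $5r$ in $\R e\cup e^\perp$. Every $v\in\R^n$ is within $|v|/\sqrt2$ of one of its projections onto $\R e$ and $e^\perp$. By Step 1, $B\subseteq Y$.

So $R$ preserves distances, and hence angles at $p$, on $B$. Each direction in $S$ makes an angle less than $\pi$ with $e$ or with $-e$, which gives $R(B)\subseteq B$. The induced isometry of $S$ fixes $e$ and equals $-I$ on $e^\perp$. This proves (\ref{iso}).

{\it Step 3.} Suppose that some fiber of $\log$ in $B$ has positive diameter, attained at points $b$ and $c$. Apply Step 2 to a segment $C$ through $b$, where $e$ is the direction of $b$. Put $q=P_Cc$ and $h=d(c,q)>0$. By (\ref{iso}), $Rc$ lies in the same fiber. Hence
\[
2h=d(c,Rc)\le d(c,b)\le h+d(q,b).
\]
Since $c$ has direction $e$, the point $q$ lies on the half of $C$ containing $b$. Also $d(p,q)\le d(p,c)=d(p,b)$. So $d(q,b)=d(p,c)-d(p,q)\le h$. Equality must hold, which means that $q\in[p,c]$.

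Extend $[p,c]$ to a point $z\in K$ with $d(q,z)=4r$. Then $\dist(z,C)=4r$ by (\ref{ray}). But $z$ has direction $e$, so $\log z\in\log C$. This contradicts (\ref{err}). Thus $\log$ is injective on $B$.

We may now identify $B$ with a ball in $\R^n$. By (\ref{iso}), $d$ is invariant under all the mappings $J_e$. The group they generate contains $SO(n)$, and equals $O(2)$ if $n=2$. It acts transitively on pairs of vectors with given lengths and angle, which proves the last assertion.
\end{proof}

We show next that the hypothesis on $S$ is always satisfied.

\begin{pro}\label{link}
For every $p\in X$, each component of $\Sigma_p$ is a point or a round unit sphere of positive dimension.
\end{pro}

\begin{proof}
The cone $Z=T_pX$ is a proper CAT$(0)$ space with property (RS). Let $S$ be a component of $\Sigma_p$ with more than one point, and let $v\in S\subseteq Z$. Each point of $Z$ close to $v$ lies in a convex flat sector bounded by the ray through $v$. So $T_vZ$ is a union of lines parallel to the radial line, and it splits as $\R\times W$ for a cone $W$ \cite[II.2.14]{BH}. It inherits (RS) from $Z$. By Lemma \ref{book}, $T_vZ=\R^n$, and $n\ge2$ because $v$ is not isolated in $S$.

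Apply Lemma \ref{local} to the space $Z$ at $v$. Any prescribed small values of $d(v,x)$ and $d(v,y)$, together with any value of $\angle_v(x,y)$, are realized by a pair with $y$ on the ray through $v$. For such a pair, $x$, $y$ and $v$ lie in a flat sector, so the Euclidean law of cosines holds. By the lemma it holds for all pairs near $v$. Thus $\log_v$ is an isometry from a small ball around $v$ onto a Euclidean ball.

Let $e$ be the outward radial unit vector at $v$. The flat sectors also show that $|x|=|e+\log_vx|$ near $v$. Hence $S$ is locally isometric to $\mathbb S^{n-1}$. With its length metric, $S$ is therefore a circle if $n=2$, and a compact manifold $\mathbb S^{n-1}/\Gamma$ of constant curvature $1$ if $n\ge3$. In the second case, a nontrivial $\Gamma$ would give a closed geodesic of length at most $\pi$. So $S=\mathbb S^{n-1}$.

If $n=2$, the circle has length at least $2\pi$. Parametrize it by arc length as $\theta\mapsto v_\theta$, and let $R$ be a nonexpansive reflection of $Z$ with respect to $[v_0,v_\pi]$. For $0<\theta<\pi/2$, the point $v_\theta$ projects to $(\cos\theta)v_0$. Geodesics of the cone over $S$ extend uniquely away from the apex, so $Rv_\theta=v_{-\theta}$. Likewise $Rv_{\pi-\theta}=v_{\pi+\theta}$. Letting $\theta\to\pi/2$ gives $v_{-\pi/2}=v_{3\pi/2}$. Hence the length is exactly $2\pi$.
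\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, $(2)\Rightarrow(3)$]
By Proposition \ref{cat}, $X$ is CAT$(0)$. By Proposition \ref{link} and Lemma \ref{local}, for every $p$ the mapping $\log_p$ is a homeomorphism from a small ball around $p$ onto a ball in $T_pX$. The latter consists of finitely many Euclidean balls of dimension at least two and segments, joined at their centers and at one of their ends, respectively. In particular, each direction determines a unique germ of geodesic.

Let $D$ be the set of points whose tangent cone is not a Euclidean space. By the local description, these are exactly the points near which $X$ is not a topological manifold, and they have no accumulation point. So $D$ is closed, discrete and countable. Geodesics can separate only at points of $D$.

{\it Step 1: the pieces.} Let $M$ be a component of $X\setminus D$. For each $q\in D$, one branch at $q$ contains $M$. Let $N$ be the intersection of these branches, with $N=X$ if $D=\emptyset$. Then $N$ is closed and convex.

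A ball which misses $q$ lies in a single branch at $q$. So $N$ contains a neighborhood of each point of $N\setminus D$, and near a point $q\in N\cap D$ it coincides with one branch at $q$. Hence $N$ is a connected topological manifold of some dimension $n$, which can have boundary only if $n=1$. If $n=1$, then $N$ is isometric to a closed interval whose endpoints form the set $N\cap D$. In all cases $N\setminus D$ is connected, so it equals $M$, and $N$ is the closure of $M$.

{\it Step 2: if $n\ge2$, then $N$ is a model space.} The directions of $N$ at each of its points form a round sphere. So every nondegenerate segment of $N$ extends to a unique line of $N$. Each segment $C\subseteq N$ thus has a unique reflection $R^N_C$ inside $N$. By properness and uniqueness, $R^N_Cx$ depends continuously on $x$ and on the endpoints of $C$. Lines are closed and nowhere dense in $N$, so by Baire's theorem a countable union of lines has dense complement.

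Suppose that $C$ misses $D$, and let $R$ be a nonexpansive reflection of $X$ with respect to $C$. Let $x\in N\setminus C$ and $c=P_Cx$. Then $Rx=R_C^Nx$ unless $[c,R_C^Nx]$ contains some $q\in D$. In that case, either $c$ is an endpoint of $C$, or $[x,R_C^Nx]$ is perpendicular to $C$ at $c$ and so $c=P_Cq$. Thus $x$ lies on one of at most three lines of $N$ determined by $q$ and $C$. It follows that $R=R_C^N$ on a dense subset of $N$, and $R^N_C$ is nonexpansive.

Every segment of $N$ is a limit of segments $[a,b]$ that miss $D$: take $a\notin D$, and take $b$ outside the lines joining $a$ to the points of $N\cap D$. Hence $N$ has property (RS). By Theorem \ref{nonbif}, it is a model space.

{\it Step 3: the gluing.} The pieces cover $X$, and distinct pieces meet only in $D$. A small ball around $q\in D$ meets exactly one piece for each branch at $q$, and there are at least two branches. A small ball around any other point meets only one piece. This gives (b) and, by compactness, (a).

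Since $X$ is connected, we can list the pieces as $N_1,N_2,\dots$ so that $N_{j+1}$ meets $U_j=N_1\cup\dots\cup N_j$. Suppose inductively that $U_j$ is convex. Then $U_j\cap N_{j+1}$ is a convex subset of $D$, hence a single point $q$. The branch at $q$ containing $N_{j+1}$ coincides with $N_{j+1}$ near $q$. By convexity, it meets $U_j$ only at $q$. So every geodesic from $U_j$ to $N_{j+1}$ passes through $q$. Thus $U_{j+1}$ is convex and is the gluing of $U_j$ and $N_{j+1}$ through $q$. This shows that $X$ is a tree of model spaces.
\end{proof}

\subsection{Convergence results}

The usual argument now extends \cite[Theorem 3.4]{FN} to every space in Theorem \ref{main}.

\begin{theorem}
Let $A$ and $B$ be closed convex subsets of a tree of model spaces $X$ with $A\cap B\ne\emptyset$. Let $R_A$ and $R_B$ be nonexpansive reflections, for instance those of Proposition \ref{tree}, and let $T=(I+R_AR_B)/2$. For every $x_0\in X$, the sequence $x_j=T^jx_0$ converges to a fixed point $x$ of $T$, and $P_Bx_j\to P_Bx\in A\cap B$. Moreover,
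\[
d(x_j,x_{j+1})\le\frac{\dist(x_0,A\cap B)}{\sqrt{j+1}}.
\]
\end{theorem}

\begin{proof}
For $z\in\Fix(T)=\Fix(R_AR_B)\supseteq A\cap B$, inequality (\ref{cn}) gives
\[
d(x_{j+1},z)^2\le d(x_j,z)^2-d(x_j,x_{j+1})^2.
\]
The mapping $T$ is nonexpansive by Busemann convexity, so the steps $d(x_j,x_{j+1})$ do not increase. Summation yields the stated bound. The sequence is bounded, so it has a cluster point $x$, which is fixed by $T$. Taking $z=x$ above shows that $x_j\to x$. Finally, $P_Bx$ is the midpoint of $R_Bx$ and $x=R_AR_Bx$, so it equals $P_AR_Bx\in A$.
\end{proof}

\section{Appendix: The role of properness}

If geodesics may bifurcate and the space need not be proper, property (RS) puts no restriction on which CAT$(0)$ spaces occur as convex subsets.

\begin{pro}
Every complete {\rm CAT}$(0)$ space $X$ embeds isometrically in a complete {\rm CAT}$(0)$ space $Y$ in which every nonempty separable closed convex set admits an isometric reflection.
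\end{pro}

\begin{proof}
An isometric involution $s$ with fixed point set $C$ is a reflection with respect to $C$. Indeed, the midpoint $m$ of $y$ and $sy$ is fixed, and $2d(y,m)=d(y,sy)\le2d(y,c)$ for all $c\in C$. The property that all these midpoints lie in a given complete set $C$ passes to increasing unions and to completions.

Suppose that a group $G$ acts on $X$ by isometries. Let $(C_i)_{i\in I}$ be the nonempty separable closed convex subsets of $X$. Let $G'$ be the free product of $G$ and groups $\{1,s_i\}$ of order two. Consider the graph whose vertices are the cosets $gG$, $g\in G'$, with one edge joining $gG$ to $gs_iG$ for each pair $\{g,gs_i\}$. It is a tree, by the normal form theorem for free products.

Place at the vertex $gG$ the copy $gX$ of $X$ in $G'\times_GX$. For each edge $\{g,gs_i\}$, identify $gc$ with $gs_ic$ for all $c\in C_i$. Reshetnyak's theorem, applied to finite subtrees, shows that the resulting space is CAT$(0)$ and contains $X$ isometrically. Let $X'$ be its completion. The group $G'$ acts on $X'$ by isometries, extending the action of $G$ on $X$.

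The element $s_i$ fixes $C_i$ and exchanges the two halves of the tree determined by the edge $\{1,s_i\}$. An element $h\in G\setminus\{1\}$ moves every edge at the vertex $G$. Therefore
\[
d(y,s_iy)\ge2\dist(y,C_i),\qquad d(y,hy)\ge2\dist(y,X)\qquad\text{for all }y\in X'.
\]
So $\Fix(s_i)=C_i$, and nontrivial elements of $G$ gain no new fixed points.

Start with $X_0=X$ and the trivial group. Repeat this construction to obtain spaces $X_\alpha$ for all countable ordinals $\alpha$, taking completed unions at limit ordinals. Put $Y=\bigcup_{\alpha<\omega_1}X_\alpha$. Every countable subset of $Y$ lies in some $X_\alpha$. Hence $Y$ is complete, and each nonempty separable closed convex set $C\subseteq Y$ lies in some $X_\alpha$. The involution added for $C$ at the next stage is an isometric reflection of $Y$ with respect to $C$.
\end{proof}

For example, let $X=M^2_{-1}\times\R$. Then $Y$ has property (RS) and contains a convex set of nonconstant curvature without cut points. So $Y$ cannot be assembled from spaces of constant curvature by gluing through points. We do not know whether the full property (R) forces a tree-like structure in complete CAT$(0)$ spaces that are not proper and have bifurcating geodesics.

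\begin{thebibliography}{99}
\small

\bibitem{And} P. D. Andreev, Normed space structure on a Busemann $G$-space of cone type, Math. Notes 101 (2017).

\bibitem{BSS} M. Ba\v c\'ak, I. Searston, B. Sims, Alternating projections in CAT$(0)$ spaces, J. Math. Anal. Appl. 385 (2012), 599--607.

\bibitem{BCL} H. H. Bauschke, P. L. Combettes, D. R. Luke, Finding best approximation pairs relative to two closed convex sets in Hilbert spaces, J. Approx. Theory 127 (2004), 178--192.

\bibitem{Beem} J. K. Beem, Characterizing Finsler spaces which are pseudo-Riemannian of constant curvature, Pacific J. Math. 64 (1976), no. 1.

\bibitem{BPS} R. Bergmann, J. Persch, G. Steidl, A parallel Douglas--Rachford algorithm for minimizing ROF-like functionals on images with values in symmetric Hadamard manifolds, SIAM J. Imaging Sci. 9 (2016), 901--937.

\bibitem{BH} M. R. Bridson, A. Haefliger, Metric Spaces of Non-Positive Curvature, Springer, Berlin, 1999.

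\bibitem{BBI} D. Burago, Yu. Burago, S. Ivanov, A Course in Metric Geometry, Amer. Math. Soc., Providence, 2001.

\bibitem{Bus} H. Busemann, The Geometry of Geodesics, Academic Press, New York, 1955.

\bibitem{CV} B.-Y. Chen, L. Vanhecke, Isometric, holomorphic and symplectic reflections, Geom. Dedicata 29 (1989), 259--277.

\bibitem{DS} C. Dru\c tu, M. Sapir, Tree-graded spaces and asymptotic cones of groups, Topology 44 (2005), 959--1058.

\bibitem{FN} A. Fern\'andez-Le\'on, A. Nicolae, Averaged alternating reflections in geodesic spaces, J. Math. Anal. Appl. 402 (2013), 558--566; arXiv:1211.4958.

\bibitem{FG} T. Fujioka, S. Gu, Topological regularity of Busemann spaces of nonpositive curvature, arXiv:2504.14455.

\bibitem{GNPC} Geodesically complete Busemann spaces of nonpositive curvature, preprint, arXiv:2612.16269.

\bibitem{GR} K. Goebel, S. Reich, Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings, Marcel Dekker, New York, 1984.

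\bibitem{Kak} S. Kakutani, Some characterizations of Euclidean space, Japan. J. Math. 16 (1939), 93--97.

\bibitem{Kell} M. Kell, Symmetric orthogonality and non-expansive projections in metric spaces, arXiv:1604.01993.

\bibitem{Lin} J. Lindenstrauss, On nonlinear projections in Banach spaces, Michigan Math. J. 11 (1964), 263--287.

\bibitem{LM} P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979), 964--979.

\bibitem{LN} A. Lytchak, K. Nagano, Geodesically complete spaces with an upper curvature bound, Geom. Funct. Anal. 29 (2019), 295--342; arXiv:1804.05189.

\bibitem{Phe} R. R. Phelps, Convex sets and nearest points, Proc. Amer. Math. Soc. 8 (1957), 790--797.

\end{thebibliography}

\end{document}
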